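\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\te}{\tilde{\varepsilon}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal testing in nonregular models with many boundary parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We test one coefficient of a regression with parameter-dependent support when a growing number $p$ of nuisance coefficients also move the boundary. Many nuisance parameters make the problem regular: if the regressor of interest has independent variation given the controls, its invariant likelihood is locally asymptotically normal for every log-concave error density. The controls are arbitrary apart from a leverage condition, whose order is sharp, and $p$ may grow arbitrarily slowly or in proportion to the sample size $n$. This gives the exact asymptotic power envelope, and tests with finite-sample size control that attain it. When the density jumps at the boundary, the tests detect alternatives of order $\sqrt{p}/n$.
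\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is optimal inference on one coefficient in a model whose coefficients determine the boundary of the support of the outcome. Models of this kind describe job search, auctions and production frontiers; see \citet{FH82}, \citet{S94}, \citet{DP02}, \citet{HP03} and \citet{CH04}. Their likelihood theory keeps the number of parameters fixed, although in applications the boundary often depends on a long list of characteristics and fixed effects.

\citet{SO24} construct asymptotically uniformly most powerful (AUMP) tests when the boundary depends on a single scalar. They allow nuisance parameters in the density but not in the boundary. Their argument rests on a limit experiment with a monotone likelihood ratio. With several boundary parameters the limiting likelihood is supported on a random polyhedron, and that argument does not apply. When the number of parameters grows, the limit experiment itself has to be found. We ask whether an optimal test exists in this case.

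We show that it does. After the nuisance coefficients are removed by invariance, the limit experiment is a \emph{Gaussian shift}. This holds for every log-concave error density, whether it jumps at the boundary, vanishes like a power, or has two boundaries. The main condition on the $p$ controls is that their smallest leverage is of larger order than $\sqrt{p}/n$, and the result fails at that order. The regressor of interest must have independent variation given the controls, as a randomly assigned treatment does. We obtain an AUMP invariant one-sided test, an optimal unbiased two-sided test, and the corresponding confidence interval. Section \ref{sec:frame} gives the model and an auction example. Section \ref{sec:bench} works out a benchmark in closed form, and Section \ref{sec:gen} contains the general results.

Besides \citet{SO24}, the closest papers are \citet{HP03} and \citet{CH04}. They prove optimality of Bayes estimators for fixed $p$, and the latter justifies inference by posterior quantiles, which is the procedure we show to be optimal. \citet{YN24} bound estimation errors under uniform noise in growing dimension. \citet{RS17} obtain asymptotically normal, best unbiased estimators of integrals of a nonparametric boundary. With many regressors, \citet{CJN18} and \citet{LBE18} prove normality of least squares and of smooth M-estimators, at rate $\sqrt n$. For independent Gaussian or similar regressors and $p$ proportional to $n$, \citet{BBEY13} find the best M-estimator, \citet{BKMMZ19} the Bayes risk, and \citet{SS26} the posterior marginals of smooth generalized linear models. We know of no earlier power envelope for a nonregular regression with a general matrix of many controls.

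Several ideas are borrowed. Invariance is applied to incidental parameters by \citet{M09}, and the leave-one-out method follows \citet{EBBLY13}. The study of a log-concave law through Gaussian noise is familiar from \citet{E13}. Theorem \ref{thm:lan} concerns shifts of such a law in a random direction, and is in the spirit of the central limit theorem for its random projections \citep{K07}.

\section{General framework and application}\label{sec:frame}

We observe
\begin{equation}
Y_i=\theta D_i+X_i^{\top}\eta+\ve_i,\qquad i=1,\ldots,n,\label{eq:model}
\end{equation}
where $\theta\in\R$ is the parameter of interest, $\eta\in\R^p$ is unrestricted, and $\ve_i$ has a log-concave density $f_i$. If $\ve_i\ge0$, both $\theta$ and $\eta$ move the boundary of the support of $Y_i$. We treat the $n\times p$ matrix $X$ as fixed and of rank $p$. The densities are known until Section \ref{sub:gamma}. All elements of the model may depend on $n$.

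For an example, take the procurement auction of \citet{HP03} and \citet{SO24}. There are $m\ge2$ bidders with exponential costs of mean $s_i$, and a bidder with cost $s_iE_i$ bids $B_i=s_iE_i+s_i/(m-1)$. Let $\log s_i=\theta D_i+X_i^{\top}\eta$, where $D_i$ is a feature of the contract that the buyer varies, and $X_i$ collects item, region and period effects. With one bid per auction, $Y_i=\log\{(m-1)B_i\}$ follows \eqref{eq:model} with
\[
f_i(u)=\frac{1}{m-1}\exp\Big(u-\frac{e^u-1}{m-1}\Big)\ind\{u\ge0\}.
\]
This density is log-concave and jumps at zero. Exponential, half-normal and uniform errors are also log-concave, as are gamma and Weibull errors with shape at least one.

Let $P=X(X^{\top}X)^{-1}X^{\top}$, and let $P^{\perp}$ be the complementary projection, with range $\mathcal R$. Hypotheses on $\theta$ are unchanged by the maps $Y\mapsto Y+Xb$, and $(P^{\perp}Y,D)$ is a maximal invariant. Define
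\begin{equation}
q(y)=\det(X^{\top}X)^{1/2}\int_{\R^p}\prod_{i=1}^nf_i(y_i-X_i^{\top}b)\,db,\qquad\psi(y)=-\nabla\log q(y).\label{eq:q}
\end{equation}
Then $q(y)=q(P^{\perp}y)$, and $q$ restricted to $\mathcal R$ is the density of $P^{\perp}\ve$. It is log-concave, so $\psi(\ve)$ exists almost surely. For constants $I_n>0$, write $h=\sqrt{I_n}(\theta-\theta_0)$. The log-likelihood ratio of the maximal invariant is the concave function
\[
\ell_n(h)=\log\frac{q(Y-\theta_0D-hD/\sqrt{I_n})}{q(Y-\theta_0D)}.
\]
The model is \emph{locally asymptotically normal} (LAN) if, under $\theta_0$, we have $\ell_n(h)=h\Delta_n-h^2/2+o_p(1)$ for every $h$, with $\Delta_n\rightsquigarrow N(0,1)$. Concavity gives $\ell_n(h)/h\le\ell_n'(0)\le-\ell_n(-h)/h$ for $h>0$. Hence LAN implies
\begin{equation}
\Delta_n=\ell_n'(0)+o_p(1),\qquad\ell_n'(0)=D^{\top}\psi(Y-\theta_0D)/\sqrt{I_n}.\label{eq:score}
\end{equation}

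\section{Benchmark case}\label{sec:bench}

Let $X$ consist of dummies for $p$ groups of sizes $T_1,\ldots,T_p\ge2$. Let the errors be standard exponential, and let the $D_i$ be independent random signs. The integral in \eqref{eq:q} is then explicit:
\[
q(y)\propto\exp\Big(-\sum_iy_i+\sum_gT_g\min_{i\in g}y_i\Big).
\]
Let $i(g)$ be the member of group $g$ with the smallest $Y_i-\theta_0D_i$. Then $\psi_{i(g)}=1-T_g$, and $\psi_i=1$ for the other members. Therefore
\begin{equation}
D^{\top}\psi=\sum_gT_g(\bar D_g-D_{i(g)}),\qquad\sum_i\psi_i^2=\sum_gT_g(T_g-1),\label{eq:bench}
\end{equation}
where $\bar D_g$ is the group mean. With one large group, a single observation determines the score, as in the usual nonregular theory. With many groups of equal size $T$, the score is a sum of $p$ comparable terms and is asymptotically normal. Its variance $pT(T-1)$ is $T$ times the asymptotic precision of least squares.

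A group that is too large destroys normality. Since the leverage $P_{ii}$ equals $1/T_g$ in group $g$, this limits what any general theorem can assume about leverage.

\begin{prop}\label{prop:sharp}
For every $L\in(0,\infty)$ there are benchmark designs with $p\to\infty$ and $n\min_iP_{ii}/\sqrt p\to L$ for which the model is not LAN under any choice of $I_n$.
\end{prop}

The benchmark is simple because the groups are independent. For general controls, $q$ is an integral over a $p$-dimensional polyhedron, and each $\psi_i$ depends on the whole sample. Moreover, the Fisher information can be infinite. This already happens with uniform errors and groups of size two, where the differences within groups have a triangular density.

\section{General case}\label{sec:gen}

Let $\mathcal I_i(\tau)$ be the Fisher information for location of $f_i*N(0,\tau)$. Write $V=D-E[D]$, $\sigma_i^2=E[V_i^2]$ and $r=P^{\perp}E[D]$.

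\begin{asm}\label{asm:main}
There are constants $0<c<C<\infty$ such that the following hold.
\begin{description}
\item[(i)] The $\ve_i$ are independent, with log-concave densities and variances in $[c,C]$. For all $\tau>0$, $\max_i\mathcal I_i(\tau)\le Cn^{-1}\sum_i\mathcal I_i(\tau)$.
\item[(ii)] $\max_iP_{ii}\le1-c$ and $n\min_iP_{ii}/\sqrt p\to\infty$.
\item[(iii)] The $D_i$ are independent of each other and of $\ve$, with a law that does not depend on $(\theta,\eta)$. Moreover, $\sigma_i^2\ge c$, $E[V_i^4]\le C$ and $n^{-1}\|r\|^2=o(p^{-1/2})$.
\end{description}
\end{asm}

Part (i) holds for iid errors with \emph{any} log-concave density. Its second sentence only prevents a few errors from being much less regular than the rest. In part (ii), the average leverage is $p/n$, so the condition forces $p\to\infty$. If all leverages are of order $p/n$, then $p$ may grow arbitrarily slowly or in proportion to $n$. No sparsity, block structure or distribution is assumed for $X$. Part (iii) asks that the controls approximate the mean of $D$. We have $r=0$ under random assignment within strata whose dummies are among the controls.

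The main result identifies the limit experiment.

\begin{thm}\label{thm:lan}
Under Assumption \ref{asm:main}, there are constants $I_n$, not depending on $(\theta_0,\eta)$, with the following properties under $\theta=\theta_0$. Write $\psi=\psi(Y-\theta_0D)$ and $\Delta_n=D^{\top}\psi/\sqrt{I_n}$.
\begin{description}
\item[(i)] For every $K<\infty$,
\[
\sup_{|h|\le K}\Big|\ell_n(h)-h\Delta_n+\frac{h^2}{2}\Big|\pto0,
\]
and the conditional law of $\Delta_n$ given $\ve$ converges weakly to $N(0,1)$ in probability.
\item[(ii)] $I_n^{-1}\sum_i\sigma_i^2\psi_i^2\pto1$ and $I_n^{-1}\max_i\psi_i^2\pto0$.
\item[(iii)] $\liminf_nI_n/n>0$. If $\ve_i\ge0$ and $\Pr\{\ve_i\le u\}\ge cu^a$ for all $i$, all $u\in[0,1]$ and some fixed $a\ge1$, then
\[
\liminf_n\frac{I_n}{p\,(n/p)^{2/a}}>0.
\]
\end{description}
\end{thm}

A density that jumps at zero has $a=1$. The local scale $I_n^{-1/2}$ is then $O(\sqrt p/n)$ for every design covered by the theorem. By \eqref{eq:bench}, this order is attained by groups of equal size. It runs from almost $1/n$ to $1/\sqrt n$ as $p$ increases. The theorem does not cover an arbitrary fixed vector $D$, a boundary that is nonlinear in $\eta$, or errors that are not log-concave.

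The proof adds a little Gaussian noise to the errors. The Hessian of $-\log q$ then lies between zero and a diagonal matrix, whose $i$th entry is controlled by $\psi_i$ alone (Lemma \ref{lem:curv}). This reduces the dependence among all $n$ scores to a Lindeberg condition on each one. That condition holds because $\psi_i$ is the score of a convolution of two log-concave densities (Lemmas \ref{lem:edge} to \ref{lem:lind}).

Our tests use the distribution function of $\theta$ under a flat prior on $(\theta,\eta)$:
\[
\Pi_n(\vartheta)=\int_{-\infty}^{\vartheta}q(Y-tD)\,dt\Big/\int_{-\infty}^{\infty}q(Y-tD)\,dt.
\]
It requires neither $I_n$ nor the law of $D$, and has no tuning parameter. If $P^{\perp}D=0$, it is undefined and the tests do not reject. Let $E_{h,\eta}$ denote expectation under $(\theta_0+h/\sqrt{I_n},\eta)$.

\begin{defn}\label{def:opt}
A sequence of tests $\varphi_n$ has \emph{asymptotic level} $\alpha$ if $\limsup_n\sup_{\eta}E_{h,\eta}[\varphi_n]\le\alpha$ for each $h$ in the null. It is \emph{asymptotically unbiased} if also $\liminf_n\inf_{\eta}E_{h,\eta}[\varphi_n]\ge\alpha$ for each $h$ in the alternative. An invariant sequence $\phi_n$ of asymptotic level $\alpha$ is \emph{AUMP invariant} if
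\[
\liminf_nE_{h,0}[\phi_n]\ge\limsup_n\inf_{\eta}E_{h,\eta}[\varphi_n]
\]
for each $h$ in the alternative and each $\varphi_n$ of asymptotic level $\alpha$. It is \emph{AUMP unbiased invariant} if it is asymptotically unbiased and the inequality holds for each asymptotically unbiased $\varphi_n$.
\end{defn}

For an invariant competitor the infimum over $\eta$ plays no role. The definition also admits all other competitors, and judges them by the power they guarantee.

\subsection{One-sided tests}

For $H_0^-:h\le0$ against $H_1^-:h>0$, and for $H_0^+:h\ge0$ against $H_1^+:h<0$, define
\[
\phi_n^-=\ind\{\Pi_n(\theta_0)<\alpha\},\qquad\phi_n^+=\ind\{\Pi_n(\theta_0)>1-\alpha\}.
\]
Let $\Phi$ be the standard normal distribution function and $z_u=\Phi^{-1}(u)$.

\begin{thm}\label{thm:one}
Under Assumption \ref{asm:main}, the tests $\phi_n^-$ and $\phi_n^+$ have level $\alpha$ for every $n$ and are AUMP invariant for their hypotheses. Their limiting power functions are $\Phi(h-z_{1-\alpha})$ and $\Phi(-h-z_{1-\alpha})$.
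\end{thm}

Under random assignment the same power is available without relying on $f_i$ for size control. Suppose that the $D_i$ are iid and $X$ contains a constant. Compare $D^{\top}\psi$ with its values under permutations of $D$, holding $\psi$ fixed and setting $\psi=0$ where it is undefined. Under $\theta=\theta_0$, the vector $\psi$ is independent of $D$, so this test is exact whatever the true error law. When the $f_i$ are correct, Theorem \ref{thm:lan}(ii) and the central limit theorem of \citet{H61} show that the permutation law of $\Delta_n$ tends to $N(0,1)$. By contiguity, the test has the limiting power in Theorem \ref{thm:one}.

\subsection{Two-sided test}

For $H_0:h=0$ against $H_1:h\ne0$, define $\phi_n=\ind\{\theta_0\notin CS\}$, where
\[
CS=\{\vartheta:\alpha/2\le\Pi_n(\vartheta)\le1-\alpha/2\}.
\]

\begin{thm}\label{thm:two}
Under Assumption \ref{asm:main}, the test $\phi_n$ has level $\alpha$ for every $n$ and is AUMP unbiased invariant. Its limiting power is $\Phi(h-z_{1-\alpha/2})+\Phi(-h-z_{1-\alpha/2})$. No two-sided test is AUMP invariant. The mean $\hat\theta_n$ and variance $\hat v_n$ of $\Pi_n$ satisfy $\sqrt{I_n}(\hat\theta_n-\theta)\rightsquigarrow N(0,1)$ and $I_n\hat v_n\pto1$.
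\end{thm}

Thus $CS$ is asymptotically most accurate among unbiased invariant confidence sets, and the ordinary interval $\hat\theta_n\pm z_{1-\alpha/2}\sqrt{\hat v_n}$ is asymptotically equivalent to it. In the scalar model of \citet{SO24}, the two-sided problem needs no unbiasedness restriction. That feature is lost with many boundary parameters.

\subsection{Unknown error parameters}\label{sub:gamma}

Finally, let $f_i=f_i(\cdot|\gamma)$, where $\gamma\in\R^d$ is unknown and $d$ is fixed.

\begin{asm}\label{asm:gamma}
For every sequence $\gamma_n=\gamma+O(n^{-1/2})$, Assumption \ref{asm:main} holds at $\gamma_n$, and the laws of $\ve$ under $\gamma_n$ and $\gamma$ are mutually contiguous. The estimator $\hat\gamma_n$ is invariant, takes values in $n^{-1/2}\mathbb Z^d$, and satisfies $\sqrt n(\hat\gamma_n-\gamma)=O_p(1)$ under $\theta_0$.
\end{asm}

The grid is Le Cam's discretization device. For exponential or half-normal errors of unknown scale, with a constant among the controls, one may round the scale estimate given by the least squares residual variance.

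\begin{thm}\label{thm:gamma}
Under Assumption \ref{asm:gamma}, the tests $\phi_n^-$, $\phi_n^+$ and $\phi_n$ computed at $\hat\gamma_n$ have the same limiting power at every $h$ as when $\gamma$ is known. They therefore retain the asymptotic optimality in Theorems \ref{thm:one} and \ref{thm:two}.
\end{thm}

\appendix

\section{Mathematical appendix}

\textbf{Notation:} The constants $c$ and $C$ depend only on those in the assumptions and may change from line to line. The sample size is large. We take log-concave densities to be upper semicontinuous. A function on $\mathcal R$ is extended to $\R^n$ through $P^{\perp}$, and its $L^1$ norm is taken over $\mathcal R$.

We use the following known facts; \citet{SW14} review the first five.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{P73}. Hence so are linear images, conditional laws and convolutions of log-concave laws.
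\item[(F2)] A log-concave density $k$ on $\R$ with variance $v$ has $\sup k\le v^{-1/2}$, third absolute central moment at most $Cv^{3/2}$, and a nondecreasing hazard rate. Applying the last property to $k$ or its reflection, on a side of $u$ with mass at least $1/2$, gives
\begin{equation}
\int_{u-l}^{u+l}k\ge\tfrac12(1-e^{-lk(u)})\ge\tfrac14\min\{1,lk(u)\}.\label{eq:mass}
\end{equation}
\item[(F3)] If $A$ and $B$ are independent with log-concave densities and $g$ is nondecreasing, then $E[g(A)|A+B=u]$ is nondecreasing in $u$ \citep{E65}.
\item[(F4)] Under a density $e^{-\Lambda}$ with $\nabla^2\Lambda\succ0$, we have $\Var(g)\le E[\nabla g^{\top}(\nabla^2\Lambda)^{-1}\nabla g]$ \citep[Theorem 4.1]{BL76}.
\item[(F5)] A law on $\R$ with a log-concave density relative to $N(0,s)$ is the image of $N(0,s)$ under a nondecreasing $1$-Lipschitz map \citep{C00}.
\item[(F6)] A convex $\delta$-Lipschitz function of independent variables in $[-K,K]$ has variance at most $4K^2\delta^2$ \citep[Theorem 3.17]{BLM13}.
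\end{enumerate}

\subsection{Proof of Proposition \ref{prop:sharp}}

Take $k^2$ groups of size two and one group of size $\lfloor2k/L\rfloor$, and let $k\to\infty$. Then $n\min_iP_{ii}/\sqrt p\to L$. Under $\theta_0$, the indices $i(g)$ are independent of $D$. By \eqref{eq:bench}, $D^{\top}\psi/k$ converges in law to the sum of an $N(0,2)$ variable and an independent random sign times $2/L$. This limit is not normal, because its characteristic function has zeros. So no rescaling of $D^{\top}\psi$ converges to $N(0,1)$, and \eqref{eq:score} rules out LAN.

\subsection{Auxiliary lemmas}

We may assume $\sigma_i=1$ for all $i$. Indeed, dividing observation $i$ by $\sigma_i$ preserves $\ell_n$ and replaces $\psi_i$ by $\sigma_i\psi_i$. It changes $\|r\|$ and
\[
P_{ii}/(1-P_{ii})=X_i^{\top}\Big(\sum_{j\ne i}X_jX_j^{\top}\Big)^{-1}X_i
\]
by bounded factors. The same is true of $\mathcal I_i(\tau)$, since $\mathcal I_i(\tau)$ is nonincreasing and $\tau\mathcal I_i(\tau)$ is nondecreasing, by the one-dimensional versions of \eqref{eq:H} and \eqref{eq:J} below.

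Let $W$ be an independent Brownian motion in $\R^n$, and let $\ve^s=\ve+W_s$. Fix $\tau\in(0,1]$ and write $\te=\ve^{\tau}$. Let $e^{-\Lambda_i}$ be the density of $\te_i$ and $q_{\tau}$ that of $P^{\perp}\te$. Put
\[
\psi_{\tau}=-\nabla\log q_{\tau},\qquad H_{\tau}=\nabla\psi_{\tau},\qquad J(\tau)=E\|\psi_{\tau}(\te)\|^2,\qquad\iota_i=\tau\mathcal I_i(\tau).
\]
Until Step 6 of the proof of Theorem \ref{thm:lan}, $\psi$ and $H$ stand for $\psi_{\tau}(\te)$ and $H_{\tau}(\te)$. Thus $\psi_i=E[\Lambda_i'(\te_i)|P^{\perp}\te]$. Differentiating the Gaussian convolution and using (F1) gives
\begin{equation}
0\preceq H=\tau^{-1}P^{\perp}-\tau^{-2}\Cov(P^{\perp}\ve|P^{\perp}\te)\preceq\tau^{-1}P^{\perp}.\label{eq:H}
\end{equation}
Likewise $0\le\Lambda_i''\le1/\tau$. The scores therefore grow at most linearly, while the densities have exponential tails. This justifies the integration by parts $E[\psi_ig]=E[\partial_ig]$ for the functions $g$ of $P^{\perp}\te$ used below. It also justifies the standard identities \citep[e.g.,][]{V00}
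\begin{equation}
J(\tau)=E\tr H,\qquad J'(\tau)=-E\tr H^2.\label{eq:J}
\end{equation}
Since $E\psi_i=0$, $E[\psi_i(P^{\perp}\te)_i]=1-P_{ii}$ and $\Var((P^{\perp}\te)_i)\le C$, we have
\begin{equation}
E\psi_i^2\ge c,\qquad J(\tau)\ge cn.\label{eq:low}
\end{equation}

\begin{lem}\label{lem:curv}
Let $\omega(u)=\min\{1,C\sqrt u\}$ with $C$ large enough, and let $d_i=\omega(\sqrt{\tau}(1+|\psi_i|))$. Then $\tau H\preceq\diag(d_1,\ldots,d_n)$.
\end{lem}

\begin{proof}
We first show that, for all $u$,
\begin{equation}
\tau\Lambda_i''(u)\le\omega(\sqrt{\tau}(1+|\Lambda_i'(u)|)).\label{eq:one}
\end{equation}
The law of $\ve_i$ given $\te_i=u$ is log-concave, with variance at most $\tau$ and third central moment $-\tau^3\Lambda_i'''(u)$. By (F2), $|\Lambda_i'''|\le C_0\tau^{-3/2}$ for some $C_0\ge1$. Suppose $\beta=\tau\Lambda_i''(u)>0$, and set $l=\beta\sqrt{\tau}/(2C_0)$ and $w=\beta l/(4\tau)$. Then $lw\le1$, and $\Lambda_i''\ge\beta/(2\tau)$ on $[u-l,u+l]$.

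If $|\Lambda_i'(u)|<w$, then $\Lambda_i'(u+l)\ge w$ and $\Lambda_i'(u-l)\le-w$. In that case
\[
1=\int e^{-\Lambda_i}\le2(l+1/w)\sup f_i\le4\sup f_i/w.
\]
So in all cases $w\le|\Lambda_i'(u)|+4\sup f_i$. As $w=\beta^2/(8C_0\sqrt{\tau})$, this proves \eqref{eq:one}.

Let $\langle\cdot\rangle$ denote expectation given $P^{\perp}\te$, with $\Lambda_j$ evaluated at $\te_j$. Differentiating the integral \eqref{eq:q} for $q_{\tau}$ twice gives
\[
H=\diag(\langle\Lambda_i''\rangle)-\Cov\big((\Lambda_1',\ldots,\Lambda_n')^{\top}|P^{\perp}\te\big)\preceq\diag(\langle\Lambda_i''\rangle).
\]
By \eqref{eq:one} and the concavity of $\omega$, it remains to show $\langle|\Lambda_i'|\rangle\le|\psi_i|+C$.

Let $\hat b$ and $S$ be the least squares coefficient and residual vector from regressing $\te$ on $X$ without observation $i$. Put $U=\te_i-X_i^{\top}\hat b$. The linear map $\te\mapsto(S,U)$ has the same kernel as $P^{\perp}$. Given $S$, the two terms of $U$ are independent and log-concave. Let $B^{\pm}(u)=E[(\Lambda_i')_{\pm}|S,U=u]$. By (F3), $B^+$ is nondecreasing and $B^-$ is nonincreasing. Each has mean $\sup e^{-\Lambda_i}\le\sup f_i$ given $S$. Every $u$ has conditional probability at least $1/2$ on one of its two sides, so $\min\{B^+(u),B^-(u)\}\le2\sup f_i$. Therefore
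\[
\langle|\Lambda_i'|\rangle=|B^+-B^-|+2\min\{B^+,B^-\}\le|\psi_i|+4\sup f_i.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:df}
(a) If $0\le s\le\tau$ and the functions $g_i$ are nondecreasing and $1$-Lipschitz, then
\[
\sum_iEg_i'(\ve_i^s)\le p+(\tau-s)J(\tau)+\sum_iE[\psi_ig_i(\ve_i^s)].
\]
(b) We have $\iota_i\le C\sqrt{\tau}$. If $\tau J(\tau)\le1$, then $\max_i\iota_i\le C\sqrt p/n$.
\end{lem}

\begin{proof}
(a) Let $s>0$. Then $\psi_i$ is the conditional mean, given $P^{\perp}\te$, of the score of $\ve_i^s$. That score and $\ve_i^s-g_i(\ve_i^s)$ are nondecreasing functions of $\ve_i^s$, so their conditional covariance is nonnegative. Integration by parts gives
\[
E[\psi_i\{\ve_i^s-g_i(\ve_i^s)\}]\le1-Eg_i'(\ve_i^s).
\]
Since $\psi\in\mathcal R$, we have $E[\psi^{\top}\te]=E[\psi^{\top}P^{\perp}\te]=n-p$. Gaussian integration by parts gives $E[\psi^{\top}(W_{\tau}-W_s)]=(\tau-s)J(\tau)$. Summing over $i$ proves (a) for $s>0$. The case $s=0$ follows because $\ve_i^s\to\ve_i$ in $L^2$ and their laws converge in total variation.

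(b) Let $w_i=\sqrt{\tau}\Lambda_i'$, and let $\chi_i$ be $w_i$ clipped to $[-1,1]$. Inside expectations, functions with index $i$ are evaluated at $\te_i$. Integration by parts gives
\[
E[w_i(w_i-\chi_i)]=\tau E[\Lambda_i''\ind\{|w_i|>1\}]\le\Pr\{|w_i|>1\}\le E[w_i\chi_i].
\]
Hence
\begin{equation}
\iota_i=Ew_i^2\le2E[w_i\chi_i]=2\sqrt{\tau}E\chi_i'\le4\sqrt{\tau}\sup f_i.\label{eq:iota}
\end{equation}

Now assume $\tau J(\tau)\le1$ and put $\iota=\sum_i\iota_i$. Part (a) with $s=\tau$ and $g_i=\tau\Lambda_i'$ gives $\iota\le p+1$. To improve this, take $L\in(0,1]$ and $g_i(u)=\frac12\int_{u-L}^{u+L}\chi_i$. Then $0\le g_i'\le1$ and $|g_i|\le L(|\chi_i|+2g_i')$. Let $G(L)=\sum_iEg_i'$, which is continuous and tends to zero with $L$. By \eqref{eq:mass} and \eqref{eq:iota},
\begin{equation}
G(L)=\frac12\sum_i\int\Pr\{|\te_i-u|\le L\}\chi_i'(u)\,du\ge cL\sum_iE\chi_i'\ge cL\iota/\sqrt{\tau}.\label{eq:G}
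\end{equation}
Part (a) and the Cauchy--Schwarz inequality give
\[
G(L)\le p+CL\{(\iota+G(L))/\tau\}^{1/2}.
\]
If $G(L)=2p$ for some $L\le1$, this forces $L/\sqrt{\tau}\ge c\sqrt p$, and \eqref{eq:G} yields $\iota\le C\sqrt p$. Otherwise $G(1)<2p$, and \eqref{eq:G} yields $\iota\le Cp\sqrt{\tau}\le C\sqrt p$, since $\tau\le C/n$ by \eqref{eq:low}. Finally, $\max_i\iota_i\le C\iota/n$ by Assumption \ref{asm:main}(i).
\end{proof}

The function $\tau J(\tau)$ is continuous and at most $\sum_i\iota_i\le Cn\sqrt{\tau}$. It exceeds one at $\tau=1$ by \eqref{eq:low}. We can therefore define
\begin{equation}
\tau_n=\min\{\tau>0:\tau J(\tau)=1\},\qquad I_n=1/\tau_n=J(\tau_n)\ge cn.\label{eq:In}
\end{equation}

For a log-concave density $k$ on $\R$ and $x>0$, let $u_k(x)$ be the largest maximizer of $k(u)e^{-xu}$. Put $N_k(x)=k(u_k(x))$, and $N_k(x)=0$ if there is no maximizer. Thus $N_k(x)$ is the height of $k$ where its logarithmic slope crosses $x$, and it is nonincreasing in $x$. If $k$ is smooth and positive, then $\{k'/k\ge x\}=(-\infty,u_k(x)]$, or is empty if there is no maximizer. Under $k$ it follows that
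\begin{equation}
x\Pr\{k'/k\ge x\}\le E[(k'/k)\ind\{k'/k\ge x\}]=N_k(x),\qquad E(k'/k)_+^2=\int_0^{\infty}N_k.\label{eq:N}
\end{equation}

\begin{lem}\label{lem:edge}
Let $f$ and $\nu$ be log-concave densities, with $\nu$ smooth and positive, and let $m=f*\nu$. Then
\begin{align}
xN_m(2x)&\le eN_f(x)N_{\nu}(x)&&\text{for }x>0,\label{eq:up}\\
N_m(x/3)&\ge(8e)^{-1}N_f(x)\min\{1,N_{\nu}(x)/x\}&&\text{for }x\ge6\sup f,\label{eq:down}\\
N_{\nu}(x)&\ge x&&\text{for }x\le\sup\nu/e.\label{eq:bulk}
\end{align}
\end{lem}

\begin{proof}
Write $\bar k(u)=k(u)e^{-xu}$, so that $\bar m=\bar f*\bar\nu$. If $\bar f$ or $\bar\nu$ has no maximizer, it is nonincreasing, and then so is $\bar m$. In that case $N_m(2x)=0$, and \eqref{eq:up} and \eqref{eq:down} are trivial. Otherwise translate so that $u_f(x)=u_{\nu}(x)=0$. Both $\bar f$ and $\bar\nu$ are now unimodal about zero. Hence $\bar m'=\bar f*\bar\nu'\le N_f(x)N_{\nu}(x)$. Also,
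\[
\bar m(u)/|u|=\int\bar f(ut)\,\bar\nu(u(1-t))\,dt
\]
is nonincreasing in $|u|$ on each half-line. Therefore
\begin{equation}
m'(u)/m(u)\le x+1/u\quad(u>0),\qquad m'(u)/m(u)\ge x-1/|u|\quad(u<0).\label{eq:slope}
\end{equation}
If $u=u_m(2x)$ exists, then $m'(u)=2xm(u)$, so $u\le1/x$. Thus $xm(u)=e^{xu}\bar m'(u)\le eN_f(x)N_{\nu}(x)$, which is \eqref{eq:up}.

Let $x\ge6\sup f$. As $f(u)\le f(0)e^{xu}$ for $u<0$, the mass of $f$ on $(-\infty,2/x]$ is at most $3\sup f/x\le1/2$. The monotone hazard rate then gives $f\ge N_f(x)/2$ on $[0,2/x]$. By \eqref{eq:mass},
\[
m(1/x)\ge\tfrac12N_f(x)\int_{-1/x}^{1/x}\nu\ge\tfrac18N_f(x)\min\{1,N_{\nu}(x)/x\}=:\lambda.
\]
Let $u_0$ be the smallest point with $m(u_0)=\lambda/e$. If $u_0\le-2/x$, then $m'/m\ge x/2$ at $u_0$ by \eqref{eq:slope}. Otherwise $\log m$ rises by at least one within distance $3/x$ of $u_0$, and concavity gives $m'/m\ge x/3$ at $u_0$. In both cases $N_m(x/3)\ge\lambda/e$, which is \eqref{eq:down}.

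Finally, let $M=\sup\nu$. The smallest point at which $\nu=M/e$ is within $e/M$ of a mode, since $\nu$ integrates to one. The logarithmic slope there is at least $M/e$. So $N_{\nu}(M/e)\ge M/e$, and \eqref{eq:bulk} follows by monotonicity.
\end{proof}

\begin{lem}\label{lem:chord}
Let $(S,\xi)$ have a positive log-concave density $\rho$, with $\xi$ scalar. Let $M$ be the supremum of the conditional density of $\xi$ given $S$, and let $\mu=EM$. For all $y>0$,
\[
E(M-y)_+\le2\mu^2/y,\qquad E[M\ind\{M>y\}]\le8\mu^2/y.
\]
\end{lem}

\begin{proof}
Let $L(s,v)$ be the length of the interval $\{u:\rho(s,u)>e^{-v}\}$. It is a chord length of a convex set, so it is concave where it is positive. By (F1),
\[
G(l)=\iint\ind\{L(s,v)>l\}e^{-v}\,dv\,ds,\qquad l\ge0,
\]
is log-concave. It is nonincreasing, with $\int_0^{\infty}G=1$ and $G(0)=G(0+)=\mu$. In particular $\mu<\infty$.

Put $l_0=1/(2\mu)$. Then $G(l_0)>0$, and we write $G(l_0)=\mu e^{-\lambda}$. Log-concavity gives $G(l)\le\mu e^{-\lambda l/l_0}$ for $l\ge l_0$. So $1\le\frac12+\frac1{2\lambda}$, that is, $\lambda\le1$. For $l\le l_0$ it gives $G(l)\ge\mu e^{-l/l_0}$. Hence $\mu-G(l)\le2\mu^2l$ for all $l\ge0$.

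For fixed $s$, the inner integral in $G(l)$ is at most $\sup_u\rho(s,u)$. By Markov's inequality it is also at most $l^{-1}\int\rho(s,u)\,du$. Thus $G(1/y)\le E\min\{M,y\}$, which proves the first claim. The second follows from $M\ind\{M>y\}\le2(M-y/2)_+$.
\end{proof}

\begin{lem}\label{lem:lind}
For every $\delta>0$,
\[
\sup_{\tau\le\tau_n}\max_i\frac{E[\psi_i^2\ind\{\sqrt{\tau}|\psi_i|>\delta\}]}{E\psi_i^2}\to0.
\]
\end{lem}

\begin{proof}
Take $\hat b$, $S$ and $U$ from the proof of Lemma \ref{lem:curv}. Write $U=\ve_i+\xi$, where $\xi=W_{\tau,i}-X_i^{\top}\hat b$. The pair $(S,\xi)$ is independent of $\ve_i$, and has a smooth positive log-concave density $\rho$ on its range. Let $\nu$ be the density of $\xi$ given $S$, let $m=f_i*\nu$, and define $M$ and $\mu$ as in Lemma \ref{lem:chord}. A change in $\te_i$ moves $U$ by the same amount and leaves $S$ fixed. Hence $\psi_i=-m'(U)/m(U)$.

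We first bound $\mu$. Let $b=(X^{\top}X)^{-1}X_i/P_{ii}$, so that $X_i^{\top}b=1$ and $\|Xb\|^2=1/P_{ii}$. Subtracting $tX_j^{\top}b$ from each $\te_j$ with $j\ne i$ leaves $S$ fixed and adds $t$ to $\xi$. Since $L^1$ distances decrease under measurable maps,
\[
2\mu=\|\partial_{\xi}\rho\|_1\le E\Big|\sum_{j\ne i}X_j^{\top}b\,\Lambda_j'(\te_j)\Big|\le\Big(\frac{\max_j\iota_j}{\tau P_{ii}}\Big)^{1/2}.
\]
By Lemma \ref{lem:df}(b) and Assumption \ref{asm:main}(ii), $\tau\mu^2\le C\sqrt p/(nP_{ii})\to0$. Put $x=\delta/(4\sqrt{\tau})$. Then $x\to\infty$ and $\mu/x\to0$, uniformly in $i$ and $\tau\le\tau_n$.

Let $x_0=6\sup f_i\le C$. By \eqref{eq:N} and \eqref{eq:down},
\begin{equation}
E[\psi_i^2|S]\ge cN_{f_i}(x)\int_{x_0}^x\min\{1,N_{\nu}(y)/y\}\,dy.\label{eq:cond}
\end{equation}
Fix $K>1$, and let $n$ be so large that $x/K\ge x_0$. We bound the integral in two ways. On $\{M\le x/K\}$, its part over $[x/K,x]$ is at least $N_{\nu}(x)\log K$. By \eqref{eq:bulk}, it is always at least $\min\{M/e,x\}-x_0$. The mean of this last quantity is at least $\mu/(2e)-x_0$ for large $n$, by Lemma \ref{lem:chord}. With \eqref{eq:low} and \eqref{eq:cond}, the two bounds give
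\[
E[N_{f_i}(x)N_{\nu}(x)\ind\{M\le x/K\}]\le CE\psi_i^2/\log K,\qquad N_{f_i}(x)\mu\le CE\psi_i^2.
\]
On $\{M>x/K\}$ use $N_{\nu}\le M$ and Lemma \ref{lem:chord}. Then \eqref{eq:N} and \eqref{eq:up} yield
\[
x^2\Pr\{\psi_i\le-2x\}\le CE[N_{f_i}(x)N_{\nu}(x)]\le CE\psi_i^2\Big(\frac1{\log K}+\frac{K\mu}x\Big).
\]
Reflection gives the same bound for the upper tail. As $K$ is arbitrary, $x^2\Pr\{|\psi_i|\ge2x\}=o(E\psi_i^2)$ uniformly. Finally, integration by parts and \eqref{eq:H} give
\begin{align*}
E[\psi_i^2\ind\{|\psi_i|>4x\}]&\le2E[|\psi_i|(|\psi_i|-2x)_+]=2E[H_{ii}\ind\{|\psi_i|>2x\}]\\
&\le32\delta^{-2}x^2\Pr\{|\psi_i|>2x\}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:lan}}

\subsubsection*{Step 1: Bound the information from below}

Take $I_n$ from \eqref{eq:In}, which gives the first claim of (iii). For the second, put $l=\{2(p+1)/(cn)\}^{1/a}$, with $c$ as in its hypothesis. If $l>1$, then $p$ is of order $n$ and \eqref{eq:In} suffices. Otherwise $F=\sum_i\Pr\{\ve_i\le l\}\ge2(p+1)$. Lemma \ref{lem:df}(a) with $\tau=\tau_n$, $s=0$ and $g_i(u)=-(l-u)_+$ gives $F\le p+1+l\sqrt{I_nF}$. Hence $I_n\ge F/(4l^2)\ge p/(2l^2)$, which proves (iii).

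\subsubsection*{Step 2: Show that the length of the smoothed score concentrates}

Lemma \ref{lem:lind} and $\tau_n\to0$ imply
\[
\kappa_n:=\sup_{\tau\le\tau_n}\sum_iE[\psi_i^2d_i]/J(\tau)\to0.
\]
Since $d_i$ is an even function of $\psi_i$ that is nondecreasing in $|\psi_i|$, integration by parts gives $E[H_{ii}d_i]\le E[\psi_i^2d_i]$. It also gives $E\psi_i^4=3E[\psi_i^2H_{ii}]$. Lemma \ref{lem:curv} and $H\succeq0$ imply $\tau\tr H^2\le\sum_iH_{ii}d_i$. So for $\tau\le\tau_n$,
\begin{equation}
\max\Big\{E\tr H^2,\ E[\psi^{\top}H\psi],\ \frac13\sum_iE\psi_i^4\Big\}\le\kappa_nJ(\tau)/\tau.\label{eq:three}
\end{equation}
In particular, $0\le-\tau J'(\tau)\le\kappa_nJ(\tau)$ by \eqref{eq:J}.

From here on, measure the errors in units of $\sqrt{\tau_n}$ and write $s=\tau/\tau_n$. The local shift becomes $hD$, and $J(1)=1$. The bound \eqref{eq:three} keeps its form and the $\iota_i$ are unchanged. Integrating the differential inequality gives
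\begin{equation}
1\le J(s)\le s^{-\kappa_n},\qquad0<s\le1.\label{eq:slow}
\end{equation}
Fix $s\in(0,1]$. We have $\nabla\|\psi\|^2=2H\psi$, so (F4) on $\mathcal R$ gives $\Var(\|\psi\|^2)\le4E[\psi^{\top}H\psi]$. To avoid inverting $H$, apply (F4) to the density proportional to $q_s(y)e^{-\epsilon\|y\|^2}$ and let $\epsilon\downarrow0$. We conclude that
\begin{equation}
\|\psi\|\pto1,\qquad\sum_iE\psi_i^4\to0,\qquad E\tr H^2\to0.\label{eq:conc}
\end{equation}

\subsubsection*{Step 3: Show that the log-density is nearly linear on balls}

Define the nonnegative convex function
\[
R(v)=\log q_s(\te)-\log q_s(\te+v)-v^{\top}\psi.
\]
Condition on $P^{\perp}\te$ throughout this step. For a unit vector $u\in\mathcal R$, let $\zeta$ be $u^{\top}\ve$ minus its conditional mean. The Gaussian convolution formula gives
\[
R(tu)=t^2/(2s)-\log Ee^{t\zeta/s}.
\]
By (F1) and (F5), we may write $\zeta=T(Z)$, with $Z\sim N(0,s)$ and $0\le T'\le1$. Two uses of the Gaussian Poincar\'e inequality, followed by \eqref{eq:H}, give
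\[
E(Z-\zeta)^2\le sE(1-T')^2\le s(1-ET'^2)\le s-\Var\zeta=s^2u^{\top}Hu.
\]
Apply Jensen's inequality under the probability weight $w=e^{tZ/s-t^2/(2s)}$, and then the Cauchy--Schwarz inequality:
\[
R(tu)=-\log E[we^{t(\zeta-Z)/s}]\le|t|E[w|\zeta-Z|]/s\le|t|e^{t^2/(2s)}\|H\|^{1/2}.
\]
This bound is uniform in $u$, and $R(v)=R(P^{\perp}v)$. By \eqref{eq:conc}, there are constants $\delta_n\downarrow0$ such that
\begin{equation}
\sup\{R(v):\|v\|\le\delta_n^{-3}\}\pto0.\label{eq:flat}
\end{equation}

\subsubsection*{Step 4: Bound the Hellinger affinity from below}

In this step and the next, suppose that the $V_i$ are bounded by a fixed constant. Put
\[
\tilde\ell(h)=\log\frac{q_s(\te-hV)}{q_s(\te)}=hV^{\top}\psi-R(-hV).
\]
Let $\Omega\in\mathcal R$ have density proportional to the squared modulus of the Fourier transform of $\sqrt{q_s}$. Plancherel's theorem gives
\begin{gather*}
\int\sqrt{q_s(y)q_s(y-v)}\,dy=Ee^{\mathrm iv^{\top}\Omega},\\
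E\Omega_i^2=\tfrac14E\psi_i^2,\qquad E\Omega_i^4=E(\psi_i^2/4-H_{ii}/2)^2.
\end{gather*}
By \eqref{eq:slow} and \eqref{eq:conc}, $E\|\Omega\|^2\to1/4$ and $\sum_iE\Omega_i^4\to0$. Hence $\sum_iE|\Omega_i|^3\to0$. The characteristic function of $V_i$ at $t$ differs from $e^{-t^2/2}$ by at most $C|t|^3$. Averaging over $v=hV$ and using Jensen's inequality, we obtain
\begin{equation}
Ee^{\tilde\ell(h)/2}=Ee^{-h^2\|\Omega\|^2/2}+o(1)\ge e^{-h^2/8}+o(1).\label{eq:hell}
\end{equation}

\subsubsection*{Step 5: Derive the expansion for the smoothed model}

Fix $h$ and define
\[
\bar R(w)=\min_v\{R(w-v)+\delta_n\|v\|\}.
\]
This function is convex and $\delta_n$-Lipschitz, and $0\le\bar R\le R$. By (F6),
\[
\bar R(-hV)=A_n+o_p(1),\qquad A_n=E[\bar R(-hV)|\te].
\]
If $\bar R(w)\le1/\delta_n$, the minimizer satisfies $\|v\|\le\delta_n^{-2}$. Convexity and \eqref{eq:flat} then give, uniformly over such $w$,
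\begin{equation}
R((1-\delta_n)w)\le(1-\delta_n)R(w-v)+\delta_nR((1-\delta_n)v/\delta_n)\le\bar R(w)+o_p(1).\label{eq:shrink}
\end{equation}
Consequently,
\begin{equation}
e^{\tilde\ell(h)}-o_p(1)\le e^{hV^{\top}\psi-A_n}\le e^{\tilde\ell((1-\delta_n)h)}+o_p(1).\label{eq:sand}
\end{equation}
The second inequality also holds on $\{\bar R(-hV)>1/\delta_n\}$, where the middle term is $o_p(1)$.

By \eqref{eq:conc} and Lyapunov's theorem, the law of $V^{\top}\psi$ given $\te$ tends to $N(0,1)$ in probability. So every subsequence has a further subsequence along which $(V^{\top}\psi,A_n)\rightsquigarrow(Z,A)$ in $\R\times[0,\infty]$, with $Z\sim N(0,1)$ independent of $A$.

Likelihood ratios under $q_s$ have mean one. The second inequality in \eqref{eq:sand} and Fatou's lemma therefore give $Ee^{h^2/2-A}\le1$. The variables $e^{\tilde\ell(h)/2}$ are bounded in $L^2$, hence uniformly integrable. The first inequality in \eqref{eq:sand} and \eqref{eq:hell} therefore give $Ee^{h^2/4-A/2}\ge1$. Thus $e^{h^2/4-A/2}$ has mean at least one and second moment at most one, so it equals one. It follows that $\bar R(-hV)\pto h^2/2$ for every $h$.

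This gives $R(-hV)\ge h^2/2-o_p(1)$. For the reverse bound, note that $R$ is nondecreasing along rays from zero. Applying \eqref{eq:shrink} to $w=-(1+\epsilon)hV$ gives $R(-hV)\le(1+\epsilon)^2h^2/2+o_p(1)$ for every $\epsilon>0$. Hence
\begin{equation}
\tilde\ell(h)=hV^{\top}\psi-h^2/2+o_p(1).\label{eq:slan}
\end{equation}

\subsubsection*{Step 6: Remove the smoothing and the bound on $V$}

We now write $\psi_s$ for the smoothed score and $\psi$ for the original one. For every fixed vector $v$,
\[
\|q_s(\cdot-v)-q_s\|_1\le E|v^{\top}\psi_s(\ve^s)|.
\]
Averaging over $v$ with independent $N(0,s)$ entries gives $\|q_{2s}-q_s\|_1\le\sqrt{sJ(s)}$. Since $q_s\to q$ in $L^1$ as $s\downarrow0$, \eqref{eq:slow} implies, once $\kappa_n\le1/2$,
\[
\|q-q_s\|_1\le\sum_{k\ge1}(2^{-k}s)^{1/4}\le Cs^{1/4}.
\]
Let $V_i^K$ be $V_i\ind\{|V_i|\le K\}$, centered and scaled to unit variance. For large $K$, $E(V_i-V_i^K)^2\le C/K^2$. By Lemma \ref{lem:df}(b) and Assumption \ref{asm:main}(iii), for fixed $s$,
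\[
E(r^{\top}\psi_s(\ve^s))^2\le s^{-1}\sum_ir_i^2\iota_i\le C\|r\|^2\sqrt p/(ns)\to0.
\]
As $P^{\perp}D=P^{\perp}V+r$, these bounds give
\[
\limsup_nE\|q(\cdot-hD)-q_s(\cdot-hV^K)\|_1\le Cs^{1/4}+C|h|/K.
\]

By a diagonal argument, choose $s_n\to0$ and $K_n\to\infty$ so slowly that \eqref{eq:conc} and \eqref{eq:slan} hold for $(s_n,V^{K_n})$, and that the last $L^1$ distance tends to zero, for each rational $h$. At $h=0$, this transfers statements in probability from $q_{s_n}$ to $q$. Together with the bound at $h$, it shows that the two likelihood ratios, evaluated at the same data, differ by $o_p(1)$. Also $(V-V^{K_n})^{\top}\psi_{s_n}(\ve)\pto0$, since its conditional variance given $\ve$ tends to zero in probability. Thus, for rational $h$,
\[
\ell_n(h)=hV^{\top}\psi_{s_n}(\ve)-h^2/2+o_p(1).
\]
Convergence of concave functions on a dense set is uniform on compact sets \citep{P91}. Now \eqref{eq:score} and Lyapunov's theorem prove (i).

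For (ii), \eqref{eq:score} says that $V^{\top}b_n+r^{\top}\psi(\ve)\pto0$, where $b_n=\psi(\ve)-\psi_{s_n}(\ve)$. With an independent copy $V^*$ of $V$, we get $(V-V^*)^{\top}b_n\pto0$. The fourth moment bound and the Paley--Zygmund inequality give
\[
\Pr\{|(V-V^*)^{\top}b_n|\ge\|b_n\|\mid\ve\}\ge c.
\]
Hence $\|b_n\|\pto0$, and (ii) follows from \eqref{eq:conc} on returning to the original units.

\subsection{Proof of Theorems \ref{thm:one} and \ref{thm:two}}

\subsubsection*{Step 1: Show size control}

Fix $D$ with $P^{\perp}D\ne0$. Condition on the component of $P^{\perp}\ve$ orthogonal to $P^{\perp}D$. At the true $\theta$, the quantity $\Pi_n(\theta)$ is the conditional survival function of the remaining coordinate, evaluated at that coordinate. It is therefore uniform on $(0,1)$; this argument goes back to \citet{P39}. Since $\Pi_n$ is nondecreasing, all three tests have level $\alpha$.

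\subsubsection*{Step 2: Compute the limiting power}

If $P^{\perp}D=0$, then $\ell_n\equiv0$, so this event has vanishing probability by Theorem \ref{thm:lan}(i). By the same result and concavity, for large $K$ we have $\ell_n(h)\le-|h|$ for all $|h|\ge K$, with limiting probability as close to one as desired. Hence, under $\theta_0$,
\[
\int(1+h^2)\big|e^{\ell_n(h)}-e^{h\Delta_n-h^2/2}\big|\,dh\pto0.
\]
It follows that $\Pi_n(\theta_0)=\Phi(-\Delta_n)+o_p(1)$, that $\sqrt{I_n}(\hat\theta_n-\theta_0)=\Delta_n+o_p(1)$, and that $I_n\hat v_n\pto1$. The laws of the maximal invariant under $h$ and $0$ are contiguous, and Le Cam's third lemma gives $\Delta_n\rightsquigarrow N(h,1)$ under $h$. The stated power functions follow.

\subsubsection*{Step 3: Show power optimality}

The Hunt--Stein theorem applies to the group $Y\mapsto Y+Xb$ \citep[Theorems 8.5.1 and 6.5.1]{LR05}. For any test $\varphi_n$, it provides an invariant test $\bar\varphi_n$ whose power at each $h$ lies between $\inf_{\eta}E_{h,\eta}[\varphi_n]$ and $\sup_{\eta}E_{h,\eta}[\varphi_n]$. Every subsequence has a further subsequence along which $(\bar\varphi_n,\Delta_n)\rightsquigarrow(\bar\varphi,Z)$ under $h=0$. By Le Cam's third lemma \citep[Theorem 6.6]{vdV98}, the power at every $h$ converges along it to $E[E(\bar\varphi|Z)e^{hZ-h^2/2}]$.

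This is the power function of a test based on one $N(h,1)$ observation. That test has level $\alpha$ if $\varphi_n$ has asymptotic level $\alpha$, and is unbiased if $\varphi_n$ is asymptotically unbiased. In the normal model, the uniformly most powerful one-sided tests and the uniformly most powerful unbiased two-sided test have the powers found in Step 2. This proves optimality. A two-sided AUMP invariant test would have to match $\phi_n^-$ at $h=1$ and $\phi_n^+$ at $h=-1$. That contradicts the uniqueness part of the Neyman--Pearson lemma.

\subsection{Proof of Theorem \ref{thm:gamma}}

\subsubsection*{Step 1: Show that the shift cannot be detected without $D$}

Work under $(\theta_0,\gamma)$. With $D$ integrated out, the likelihood ratio of the law of $P^{\perp}(\ve-hD/\sqrt{I_n})$ to that of $P^{\perp}\ve$ is $E[e^{\ell_n(-h)}|\ve]$. By Theorem \ref{thm:lan}(i) and Fatou's lemma, it is at least $1-o_p(1)$. The total variation distance between these two laws therefore tends to zero for every $h$.

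\subsubsection*{Step 2: Compare the expansions at $\gamma$ and $\gamma_n$}

Fix $\gamma_n=\gamma+O(n^{-1/2})$ and mark quantities computed at $\gamma_n$ with a star. Theorem \ref{thm:lan} applies to both sequences of models, and $o_p(1)$ and $O_p(1)$ have the same meaning under both. Pass to a subsequence and exchange their roles if necessary, so that $\varrho_n=(I_n^*/I_n)^{1/2}\to\varrho\in[0,1]$. With $L=\log(q^*/q)$,
\begin{align*}
L(\ve-hD/\sqrt{I_n})-L(\ve)&=\ell_n^*(\varrho_nh)-\ell_n(h)\\
&=h(\varrho\Delta_n^*-\Delta_n)+h^2(1-\varrho^2)/2+o_p(1).
\end{align*}
Mutual contiguity makes $L(\ve)$ tight. By Step 1, the two terms on the left have asymptotically the same law. So for each $\epsilon>0$ there is a $K$, not depending on $h$, such that the left side exceeds $K$ in absolute value with limiting probability at most $\epsilon$. Letting $h\to\infty$ shows first that $\varrho=1$, and then that $\Delta_n^*-\Delta_n\pto0$. Hence $\Pi_n^*(\theta_0)-\Pi_n(\theta_0)\pto0$.

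With probability arbitrarily close to one, $\hat\gamma_n$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\gamma$. A union bound extends the last convergence to $\hat\gamma_n$. Contiguity of the laws of the maximal invariant extends it to every $h$, which proves the theorem.

\end{document}
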